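# Function calls versus feasible sets in robust submodular maximization: nearly tight bounds for every matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-criteria algorithms for robust submodular maximization return a union of $\ell$ independent sets of a matroid. We ask how many function calls are needed to reach a fixed fraction of a given attainable target, as $\ell$ grows. For every matroid we prove lower bounds, randomized and deterministic, and give polynomial-time algorithms that match them up to polylogarithmic factors in the number of calls and in $\ell$. Suppose the ground set has $n$ elements and splits into bases of size $r$, and $\ell$ lies between a polylogarithmic threshold and a small constant times $n/r$. Then the answer is $\tilde\Theta\big(n/(\ell r)+n/\ell^2+\sqrt{nr/\ell}\big)$ with randomization and $\tilde\Theta(n/\ell)$ without it. The lower bounds hold already for one objective.

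## 1 Introduction

In subset selection tasks such as sensor placement and clustering, evaluating the objective is often the expensive step. Algorithms are therefore compared by their number of function calls. For $g:2^V\to\mathbb R_+$, write $g_A(B)=g(A\cup B)-g(A)$, and write $e$ for $\{e\}$. The function is *monotone* if all these marginals are nonnegative. It is *submodular* if $g_A(e)\ge g_B(e)$ whenever $A\subseteq B$ and $e\notin B$.

Pokutta, Singh and Torrico (2018) maximize the minimum of $k$ such functions under a matroid constraint. Their algorithm makes fewer calls than its predecessor and in return uses slightly more feasible sets. We determine, up to polylogarithmic factors, how far this exchange can go.

We contribute (a) a lower bound on the calls of any algorithm that uses $\ell$ feasible sets, for each individual matroid, (b) a randomized algorithm that nearly attains it, and (c) the corresponding deterministic bounds, which can be polynomially larger.

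### 1.1 Problem Formulation

Let $\mathcal M=(V,\mathcal I)$ be a loopless matroid with $n\ge2$ elements, rank function $\operatorname{rk}$ and rank $r$. For monotone submodular $f_1,\dots,f_k:2^V\to\mathbb R_+$, let
$$\mathrm{OPT}=\max_{S\in\mathcal I}\min_{i\in[k]}f_i(S).$$
The *violation ratio* $\nu(S)$ is the least number of feasible (independent) sets that cover $S$.

Pokutta et al. search over guesses $\gamma$ of $\mathrm{OPT}$. For each guess they work with the monotone submodular function
$$g^\gamma(S)=\frac1k\sum_{i\in[k]}\min\{f_i(S),\gamma\}.$$
We count the calls spent on one guess. A *call* returns $f_1(S),\dots,f_k(S)$ for one arbitrary set $S$, and so evaluates $g^\gamma$ once. Independence queries are not counted.

An *$(\alpha,\ell)$-algorithm* for $\mathcal M$ receives $\gamma>0$ and always returns a set $S$ with $\nu(S)\le\ell$. If $\gamma\le\mathrm{OPT}$, it must achieve $\min_i f_i(S)\ge\alpha\gamma$ with probability at least $2/3$. Its cost is its worst-case number of calls. Lower bounds for this task also apply to algorithms that approximate $\mathrm{OPT}$ without a guess.

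Logarithms are in base 2, and $\tilde\Theta$ hides powers of $\log(nk)$.

### 1.2 Related Work

Krause et al. (2008) introduced the truncation $g^\gamma$ for cardinality constraints. Anari et al. (2017) handled matroids with $\ell=O(\log(k/\epsilon))$ sets, ratio $1-\epsilon$ and $O(nr\ell)$ calls per guess. Using the thresholds of Badanidiyuru and Vondrák (2014), Pokutta et al. reduced the calls to $O(\frac{n\ell}\delta\log\frac n\delta)$ with $\ell=\lceil\log\frac{2k}\epsilon/\log(2-\delta)\rceil$. Feldman and Kuhnle (2025) study value against violation for a single objective.

The closest lower bounds concern cardinality constraints and constant approximation factors, which corresponds to constant $\ell$. Kuhnle (2021) and Li et al. (2022) prove $\Omega(n/r)$. Li et al. also prove $\Omega(n/\log n)$ when $r$ is a constant fraction of $n$. Peng and Rubinstein (2025) strengthen $\Omega(n/r)$ to $\tilde\Omega(n)$, even for additive functions. We build on all three ideas: hiding one element, counting transcripts, and simulating an additive oracle by multi-party communication. Hiding a heavy item by set disjointness goes back to Alon et al. (1999).

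On the algorithmic side, Kuhnle (2021) saves calls under a cardinality constraint by merging elements into blocks. Balkanski et al. (2024) note that this technique does not extend to matroids. We show that a version of it does when the output may be a union of feasible sets. Our estimator of marginals follows the approach of CountSketch (Charikar et al., 2002).

### 1.3 Our Results and Contributions

The complexity depends on the dense parts of the matroid. For an integer $\rho\ge1$, let $r_\rho$ be the largest rank of a set that contains $\rho$ disjoint bases of itself. Put
$$\phi_\ell(\rho,R)=\frac\rho\ell+\frac{\rho R}{\ell^2}+R\sqrt{\frac\rho\ell},$$
$$\Phi_\ell=\max_{\rho\ge\ell,\ r_\rho\ge1}\phi_\ell(\rho,r_\rho),\qquad \Psi_\ell=\max_{\rho\ge\ell}\frac{\rho\,r_\rho}{\ell},$$
where an empty maximum is $0$. Our main result is the following lower bound.

**Theorem 1.** *For every $\alpha\in(0,1]$ there are constants $C,c>0$ such that the following holds for every matroid and all integers $k,\ell\ge1$. Every $(\alpha,\ell)$-algorithm makes at least $c\,\Phi_{C\ell}/\log n$ calls. Every deterministic one makes at least $c\,\Psi_{C\ell}$ calls.*

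Running time is unrestricted here, and the algorithm may know the matroid completely. Both bounds are attained up to polylogarithmic factors in the calls and in the number of sets.

**Theorem 2.** *Let $0<\epsilon\le1/2$ and let $L\ge2$ be an integer. For every matroid, given by an independence oracle, there are polynomial-time $(1-\epsilon,\ell)$-algorithms with the following parameters.*

1. *Randomized: $\ell=O\big((L+\log n)\log^2n\,\log\frac k\epsilon\big)$ and $O\big(\Phi_L\log^4n\,\log\frac k\epsilon\big)$ calls.*
2. *Deterministic: $\ell=O\big(L\log\frac k\epsilon\big)$ and $O\big(\Psi_L\log^2n\,\log\frac k\epsilon\big)$ calls.*

The bounds simplify when the matroid is evenly dense.

**Corollary 1.** *Fix $0<\epsilon\le1/2$ and let $C'=C'(\epsilon)$ be large enough. Suppose that $V$ is a disjoint union of bases and that $C'\log^3n\,\log(2k)\le\ell\le n/(C'r)$. Then the least cost of a $(1-\epsilon,\ell)$-algorithm is*
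$$\tilde\Theta\left(\frac n{\ell r}+\frac n{\ell^2}+\sqrt{\frac{nr}\ell}\right),$$
*and the least cost of a deterministic one is $\tilde\Theta(n/\ell)$.*

The dominant term depends on $\ell$ as follows.

| Number of sets | Randomized calls |
|---|---|
| $\ell\le\min\{r,(n/r)^{1/3}\}$ | $n/\ell^2$ |
| $r\le\ell\le n/r^3$ | $n/(\ell r)$ |
| $\ell\ge\max\{(n/r)^{1/3},\,n/r^3\}$ | $\sqrt{nr/\ell}$ |

For example, at $r=\ell=n^{1/4}$ the randomized cost is $\tilde\Theta(n^{1/2})$ and the deterministic cost is $\tilde\Theta(n^{3/4})$.

These bounds limit improvements to the algorithm of Pokutta et al. in two ways. First, with its logarithmic number of sets and fixed $\epsilon$ and $\delta$, its cost is optimal up to polylogarithmic factors on every matroid that splits into at least $C\ell$ bases. Second, a bound that does not depend on the rank cannot beat $n/\ell$ by more than logarithmic factors, as both $r=1$ and $r=\Theta(n/\ell)$ show. Larger savings require randomization and an intermediate rank.

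Section 2 presents the instances behind Theorem 1. All proofs are in Appendix A.

## 2 Modeling and Hard Instances

Partition constraints illustrate the parameters. With parts $P_j$ and budgets $b_j$, and for $\rho\ge2$, the number $r_\rho$ is the total budget of the parts with $|P_j|\ge\rho b_j$. Parts with $|P_j|\le\ell b_j$ can be taken whole, at no cost in calls.

For a general matroid, fix an $(\alpha,\ell)$-algorithm of cost $Q$. Fix an integer $\rho\ge C\ell$ with $R:=r_\rho\ge1$, where $C=C(\alpha)$ is a large integer. Let $A$ be the union of $\rho$ disjoint bases of a set of rank $R$, and let $N=|A|=\rho R$. Then
$$|S\cap A|\le\ell R\ \text{ if }\nu(S)\le\ell,\qquad |B|\le\rho\operatorname{rk}(B)\ \text{ for }B\subseteq A.\tag{1}$$

Each instance has one objective, which may be repeated $k$ times. It depends only on $S\cap A$, so we identify every queried or returned set with its intersection with $A$. Implicit constants in the lower bounds depend only on $\alpha$.

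**A hidden element.** One element is worth the whole target, but the objective saturates on large sets. This adapts the $\Omega(n/r)$ bound of Kuhnle and of Li et al.

**Proposition 1.** $Q\ge\alpha\rho/(6\ell)$.

**Heavy elements among light ones.** For integers $t\ge2$ and $1\le m\le N/4$, choose disjoint sets $H,Z\subseteq A$ uniformly at random with $|H|=R$ and $|Z|=m$. Set
$$f(S)=t\,|S\cap H|+|S\cap Z|,\qquad\gamma=tR/4.\tag{2}$$

Because its output may be large, the algorithm has two ways to succeed. It can collect about $tR$ light elements, or it can find a constant fraction of the heavy ones. Informally, when $m$ is a small multiple of $tN/\ell$, the first costs about $tR$ calls and the second about $m/t^2$. Balancing them gives $R\sqrt{\rho/\ell}$. Taking $t$ to be a large multiple of $\ell$ rules out the first way and gives $\rho R/\ell^2$.

**Proposition 2.** $Q=\Omega\Big(\big(\rho R/\ell^2+R\sqrt{\rho/\ell}\big)\big/\log n\Big)$.

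**Weights chosen after the run.** Against a deterministic algorithm we answer as if all weights were equal. Afterwards we concentrate the weight on few elements without changing any answer. Staying inside the base polytope ensures that a feasible set can collect enough of this weight.

**Proposition 3.** *If the algorithm is deterministic, then $Q\ge\alpha\rho R/(4\ell)$.*

## References

- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- N. Anari, N. Haghtalab, J. Naor, S. Pokutta, M. Singh, A. Torrico. Structured robust submodular maximization: offline and online algorithms. arXiv:1710.04740, 2017.
- A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- E. Balkanski, S. DiSilvio, A. Kuhnle, C. Peng. Submodular maximization in exactly $n$ queries. arXiv:2406.00148, 2024.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
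- M. Feldman, A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.
- A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.
- J. Håstad, A. Wigderson. The randomized communication complexity of set disjointness. *Theory of Computing*, 2007.
- A. Krause, H. B. McMahan, C. Guestrin, A. Gupta. Robust submodular observation selection. *JMLR*, 2008.
- A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. *AISTATS*, 2021.
- W. Li, M. Feldman, E. Kazemi, A. Karbasi. Submodular maximization in clean linear time. *NeurIPS*, 2022.
- I. Newman. Private vs. common random bits in communication complexity. *IPL*, 1991.
- B. Peng, A. Rubinstein. A near linear query lower bound for submodular maximization. *ICML*, 2025.
- S. Pokutta, M. Singh, A. Torrico. Efficient algorithms for robust submodular maximization under matroid constraints. arXiv:1807.09405, 2018.
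- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

## A Appendix

### A.1 Known results used

We use three theorems of Edmonds (see Schrijver, 2003, Chapters 40 and 42).

- **Covering.** For $S\neq\emptyset$, we have $\nu(S)=\max_{\emptyset\ne B\subseteq S}\lceil|B|/\operatorname{rk}(B)\rceil$. An optimal cover can be found in polynomial time.
- **Packing.** A set $F$ contains $\rho$ disjoint bases of itself if and only if $|F\setminus B|\ge\rho(\operatorname{rk}(F)-\operatorname{rk}(B))$ for all $B\subseteq F$.
- **Base polytope.** The convex hull of the bases of $A$ consists of the vectors $x\ge0$ with $x(A)=\operatorname{rk}(A)$ and $x(B)\le\operatorname{rk}(B)$ for all $B\subseteq A$.

We also use two communication results.

- **Unique disjointness** (Gronemeier, 2009). Suppose $t\ge2$ players hold sets $X_1,\dots,X_t\subseteq[m]$. The sets are either pairwise disjoint, or share one common element and are otherwise pairwise disjoint. Deciding which, with sufficiently small constant error, requires writing $\Omega(m/t)$ bits on a shared blackboard. Repetition extends this to error $1/4$. Public coins save at most $O(\log(mt))$ bits (Newman, 1991).
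- **Sparse disjointness** (Håstad and Wigderson, 2007). Two players with public coins and sets of size at most $s$ can decide disjointness with $O(s)$ bits and error $1/10$.

### A.2 Proof of Theorem 1

*Proof of Proposition 1.* Let $\gamma=1$ and $s=2\ell R/\alpha$. For $o\in A$ define the monotone submodular functions
$$f^0(S)=\min\{1,|S|/s\},\qquad f^o(S)=\min\{1,|S|/s+\mathbf 1[o\in S]\}.$$
The optimum of $f^o$ is $1$. By (1), an output that omits $o$ has value at most $\alpha/2$. The two functions differ only on sets that contain $o$ and have fewer than $s$ elements.

Fix the coins and run the algorithm on $f^0$. It can succeed on $f^o$ only if $o$ belongs to the output of this run or to one of its queries of size less than $s$. Averaging over uniform $o$ and the coins gives $2/3\le(Qs+\ell R)/N$. Since $\ell R/N\le1/3$, we get $Q\ge N/(3s)$. ∎

In particular $Q\ge1$. The next lemma bounds the cost of finding heavy elements. Put $\beta=\alpha/18$.

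**Lemma 1.** *There is $C_1=C_1(\alpha)$ with the following property. If the output $S$ on instance (2) satisfies $\mathbb E|S\cap Z|\le\beta tR/2$, then*
$$m/t\le C_1(Qt\log n+R).$$

*Proof.* We first show that the output contains many heavy elements. Reveal $H$ one element at a time. After $i$ elements, their span contains at most $\rho i$ elements of $A$, by (1). The next element therefore raises the rank with probability at least $1-i/R$. Hence $\mathbb E\operatorname{rk}(H)\ge R/2$.

As $\operatorname{rk}(H)\le R$, we have $\operatorname{rk}(H)\ge R/4$ with probability at least $1/3$, and in that case $\mathrm{OPT}\ge\gamma$. Thus $\mathbb Ef(S)\ge\frac13\cdot\frac23\cdot\alpha\gamma=\beta tR$. The hypothesis now gives
$$\mathbb E|S\cap H|\ge\beta R/2.\tag{3}$$

Next we build a protocol for unique disjointness on $X_1,\dots,X_t\subseteq[m]$. The players announce their set sizes and answer "disjoint" if some set is empty. Otherwise they all know $z=\sum_j|X_j|-t$, which lies in $[0,m]$.

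Take disjoint dummy sets $H'$ and $Z'$ of sizes $R-1$ and $m-z$. Using public coins, draw a uniform injection $\pi:[m]\sqcup H'\sqcup Z'\to A$. This is possible because $2m+R\le N$. The players run the algorithm, with public coins and target $tR/4$, on
$$f(S)=\sum_{j=1}^t|S\cap\pi(X_j)|+t\,|S\cap\pi(H')|+|S\cap\pi(Z')|.$$
To answer a call, each player announces its own term. This takes $O(t\log n)$ bits in total.

Suppose the sets have a common element $x^*$. Call the other elements of $\bigcup_jX_j$ *private*. Then $f$ has exactly distribution (2): $H$ is the image of $H'\cup\{x^*\}$, and $Z$ is the image of $Z'$ together with the private elements.

The output depends only on $H$, $Z$ and the algorithm's coins. Given these, $\pi(x^*)$ is uniform in $H$, and the image of each private element is uniform in $Z$. By (3) and the hypothesis,
$$\Pr[\pi(x^*)\in S]\ge\frac\beta2,\qquad\Pr[\pi(x)\in S]\le\frac{\beta tR}{2m}\quad\text{for private }x.$$

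The players perform $u=\lceil20/\beta\rceil$ independent simulations. Let $Y\subseteq[m]$ be the publicly known set of elements whose image is output at least once. Let $X_a$ and $X_b$ be two smallest input sets. In the intersecting case they have at most $2m/t$ private elements together, so
$$\Pr[x^*\notin Y]\le e^{-10},\qquad\mathbb E\big[|X_a\cap Y|+|X_b\cap Y|\big]\le u\beta R+2\le23R.$$

Players $a$ and $b$ announce $|X_a\cap Y|$ and $|X_b\cap Y|$. If the sum exceeds $230R$, the answer is "disjoint". Otherwise they run the sparse disjointness protocol on these two sets and report its answer.

On disjoint inputs the error is at most $1/10$. On intersecting inputs it is at most $e^{-10}+1/10+1/10<1/4$, by Markov's inequality. The protocol uses $O(Qt\log n+R)$ bits, so the lemma follows from the bound for unique disjointness. ∎

*Proof of Proposition 2.* Whenever the hypothesis of Lemma 1 holds and $m/t\ge2C_1R$, we obtain
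$$Q\ge\frac m{2C_1t^2\log n}.\tag{4}$$

First take $t=\lceil2\ell/\beta\rceil$ and $m=\lfloor N/4\rfloor$. The hypothesis holds because $|S|\le\ell R$. Also $m/t\ge\beta\rho R/(24\ell)\ge2C_1R$ for large $C$. So (4) gives $Q=\Omega(\rho R/(\ell^2\log n))$.

If $\rho\ge\ell^3$, then $R\sqrt{\rho/\ell}\le\rho R/\ell^2$ and we are done. Otherwise take
$$t=\Big\lceil\sqrt{\rho/\ell}\Big\rceil,\qquad m=\Big\lfloor\frac{\beta tN}{8\ell}\Big\rfloor.$$
Here $2\le t\le\ell$ and $m\le N/8$. For large $C$ we also have $m/t\ge\beta\rho R/(16\ell)\ge2C_1R$.

Fix the coins. Every answer is an integer between $0$ and $tR+m\le N$, so there are at most $(N+1)^Q$ possible outputs. For each fixed possible output $S'$,
$$\mathbb E\,2^{|S'\cap Z|}=\sum_{B\subseteq S'}\Pr[B\subseteq Z]\le(1+m/N)^{\ell R}\le4^{\ell Rm/N}.$$
Sum over $S'$, apply Jensen's inequality, and average over the coins. This gives
$$\mathbb E|S\cap Z|\le Q\log(N+1)+\beta tR/4.$$

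So either $Q\log(N+1)\ge\beta tR/4$, or the hypothesis of Lemma 1 holds. In the second case (4) gives $Q=\Omega(\rho R/(\ell t\log n))$. In both cases $Q=\Omega(R\sqrt{\rho/\ell}/\log n)$. ∎

*Proof of Proposition 3.* Run the algorithm on $f(S)=|S|$ with $\gamma=2\ell R/\alpha$. Consider the points $x$ in the base polytope of $A$ that satisfy $x(S)=|S|/\rho$ for every queried set $S$ and for the output. The constant vector $1/\rho$ is such a point. Let $x$ be a vertex of this nonempty polytope.

By the standard uncrossing argument, the tight rank constraints, restricted to the support of $x$, are spanned by those of a chain of nonempty tight subsets of the support. Along this chain $x(B)=\operatorname{rk}(B)$ strictly increases, so the chain has at most $R$ members. There are at most $Q+1$ further equations. Hence $x$ has at most $R+Q+1$ nonzero coordinates.

The algorithm behaves identically on $f'(S)=\rho\,x(S)$. Its output has value at most $\ell R<\alpha\gamma$, so the optimum of $f'$ is less than $\gamma$. On the other hand, $x$ is an average of bases, so this optimum is at least
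$$\rho\sum_ex_e^2\ge\frac{\rho R^2}{R+Q+1}.$$
Therefore $R+Q+1>\alpha\rho R/(2\ell)$. For $C\ge8/\alpha$ we have $R+1\le\alpha\rho R/(4\ell)$, and the claim follows. ∎

*Proof of Theorem 1.* Let $\rho\ge C\ell$ with $r_\rho\ge1$. Propositions 1 and 2 give $Q=\Omega(\phi_\ell(\rho,r_\rho)/\log n)$. For deterministic algorithms, Proposition 3 gives $Q=\Omega(\rho r_\rho/\ell)$. Maximize over $\rho$, and note that $\phi_\ell\ge\phi_{C\ell}$. ∎

### A.3 Threshold greedy on blocks

In Sections A.3 and A.4, the functions $g$ and $h$ are monotone, submodular and zero on the empty set.

Both algorithms store a set $T$ in independent bins $T_1,T_2,\dots$, initially empty. A new element enters the first bin that remains independent with it. Thus $T_{j+1}\subseteq\operatorname{span}(T_j)$ for every $j$. Given an integer $L\ge1$, call an element *closed* if it lies in $\operatorname{span}(T_L)$, and *open* otherwise. Closed elements stay closed. We need two facts.

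- **(F1)** The set of closed elements has rank at most $|T|/L$. This holds because $|T_1|\ge\dots\ge|T_L|$.
- **(F2)** Inserting a batch of $b$ elements, all open before the batch, uses only the first $L+b-1$ bins. Indeed, at each insertion one of the bins $L,\dots,L+b-1$ is still unchanged. Its span lies in the old span of $T_L$, so it can accept the element.

> **Algorithm 1: Block Threshold-Greedy** $(g,U,L)$
> 1. Split $U$ arbitrarily into $\lceil|U|/L\rceil$ blocks of size at most $L$. Set $T=\emptyset$.
> 2. Let $d$ be the largest value of a block. If $U=\emptyset$ or $d=0$, return $\emptyset$.
> 3. For $w=d,d/2,d/4,\dots$, as long as $w\ge d/(2n)$, scan the blocks. For each block, let $B$ be its set of open elements outside $T$, and insert $B$ if $g_T(B)\ge w$.
> 4. Return $T$.

**Lemma 2.** *Algorithm 1 makes $O(\lceil|U|/L\rceil\log n)$ calls. Its output satisfies $\nu(T)\le2L-1$ and $g_T(O)\le3g(T)$ for every independent $O\subseteq U$.*

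*Proof.* The number of calls is immediate, and (F2) bounds $\nu(T)$. The last claim is trivial if the algorithm stops in step 2, so assume $d>0$.

Let $w_1\ge w_2\ge\cdots$ be the thresholds at which the successive batches were inserted. Then $\sum_jw_j\le g(T)$. The first scan inserts some batch, so $d\le g(T)$.

After the scan at threshold $w$, every open element of $U$ has marginal less than $w$. During that scan, every open element of $U$ has marginal at most $2w$, by the previous scan or by the definition of $d$.

Order the closed elements of $O$ by the time they became closed. After $j$ batches the closed elements have rank at most $j$, by (F1). So the $i$th closed element of $O$ was closed by some batch $j\ge i$, and its final marginal is at most $2w_j\le2w_i$. These marginals sum to at most $2g(T)$.

The last threshold is less than $d/n$. So the elements of $O$ that remain open have marginals summing to at most $d\le g(T)$. Submodularity completes the proof. ∎

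### A.4 Sampling, search and shortlist

A *$p$-sample* of $U$ contains each element of $U$ independently with probability $p$. The randomized algorithm rests on a dichotomy. If the marginals have a large Euclidean norm, a valuable element is cheap to find. If the norm is small, all marginals can be estimated together with few calls.

**Lemma 3 (search).** *Let $w_e=h(e)$ for $e\in U$, and let $W=\sum_{e\in U}w_e$. With $O(\log n)$ calls one can return at most one element of $U$, with expected value at least $\frac1\lambda\sum_{e\in U}w_e^2/W$. Here $\lambda=11\lceil\log(8n)\rceil$ and $0/0=0$.*

*Proof.* Let $s=\lceil\log(8n)\rceil$. Choose $j\in[s]$ uniformly and take a $2^{-j}$-sample $B$ of $U$. While $|B|>1$, split $B$ into two nearly equal halves and keep one of larger value. Return what remains.

Assume $W>0$, and consider $e$ with $w_e\ge W/(2n)$. Some $j\in[s]$ satisfies $w_e/(4W)<2^{-j}\le w_e/(2W)$. For this $j$, Markov's inequality shows that the other sampled elements have total weight less than $w_e$ with probability at least $1/2$. This event is independent of whether $e$ is sampled.

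If both occur, the half containing $e$ wins every comparison, by monotonicity and subadditivity. So $e$ is returned with probability at least $w_e/(8sW)$.

The squared weights of the remaining elements sum to at most $W^2/(4n)\le\frac14\sum_ew_e^2$. The expected value is therefore at least $\frac3{32s}\sum_ew_e^2/W$. ∎

**Lemma 4 (shortlist).** *Let $0<p\le1$ and let $m\ge1/p$ be an integer. For a $p$-sample $X$ of a set $D$, put $\mu_e=\mathbb E\,h_X(e)$. Let $\sigma^2=\sum_{e\in D}h(e)^2$. With $O(m\log(nm))$ calls one can find $Y\subseteq D$ with $|Y|\le m$ and*
$$\mathbb E\max_{e\in D\setminus Y}\mu_e\le6\sigma/\sqrt m.$$

*Proof.* If $|D|\le m$, take $Y=D$. The bound is trivial if $\sigma=0$, so let $\theta=\sigma/\sqrt m>0$. For independent $p$-samples $X$ and $X'$, two calls give all of the estimates
$$\xi_e=\frac{\mathbf 1[e\in X]}p\big(h(X)-h(X')\big),\qquad e\in D.$$
Their means are $\mathbb E\xi_e=\mathbb Eh(X\cup e)-\mathbb Eh(X')=\mu_e$.

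Adding or removing an element $e'$ changes $h$ by at most $h(e')$. By the Efron–Stein inequality, $h(X\cup e)$ and $h(X')$ each have variance at most $\sum_{e'}p(1-p)h(e')^2\le p\sigma^2$. Hence
$$\mathbb E\xi_e^2\le\frac{\mu_e^2+2p\sigma^2}p\le2m(\mu_e+\theta)^2.$$

By Chebyshev's inequality, an average of $32m$ independent copies of $\xi_e$ is within $(\mu_e+\theta)/2$ of $\mu_e$ with probability at least $3/4$. Let $\hat\mu_e$ be the median of $O(\log(nm))$ independent averages. With probability at least $1-1/m$, all the $\hat\mu_e$ have this accuracy. Let $Y$ consist of the $m$ elements with the largest estimates.

Since $\mu_e\le h(e)$, we have $\sum_e\mu_e^2\le m\theta^2$. So some $y\in Y$ has $\mu_y\le\theta$. When the estimates are accurate, every $e\in D\setminus Y$ satisfies
$$(\mu_e-\theta)/2\le\hat\mu_e\le\hat\mu_y\le2\theta,$$
and so $\mu_e\le5\theta$. The failure event adds at most $\sigma/m\le\theta$ to the expectation. ∎

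**Lemma 5.** *Let $\rho\ge L\ge1$ be integers with $\nu(U)\le\rho$. An $(L/\rho)$-sample $X$ of $U$ satisfies $\mathbb E\,\nu(X)=O(L+\log n)$.*

*Proof.* The restriction of $\mathcal M$ to $U$ has at most $n^j$ flats of rank $j$. Each such flat $F$ has at most $\rho j$ elements, so $\mathbb E\,2^{|X\cap F|}\le4^{Lj}$.

If $\nu(X)>a$ for a positive integer $a$, the covering theorem gives a flat with $|X\cap F|>a\operatorname{rk}(F)$. This has probability at most $\sum_{j\ge1}(n4^L2^{-a})^j$. For $a=2L+\lceil\log n\rceil+u$ with $u\ge1$, the sum is at most $2^{1-u}$. ∎

The next procedure uses searches to reduce the norm and then applies the shortlist. Elements that become closed are postponed to a later phase. Its input satisfies $U\ne\emptyset$, $\nu(U)\le\rho$ and $2\le L\le\rho\le2n$. Its parameters are
$$R=\operatorname{rk}(U),\quad p=\frac L\rho,\quad K=\Big\lfloor R\min\Big\{\frac L2,\sqrt{\frac\rho L}\Big\}\Big\rfloor\ge1,\quad m=\Big\lceil\frac1p+\frac{\lambda R^2}{pK}\Big\rceil.$$

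> **Algorithm 2: Phase** $(g,U,\rho,L)$
> 1. Draw a $p$-sample $X_1$ of $U$. Set $T=\emptyset$.
> 2. Repeat $K$ times: apply Lemma 3 to $g_{X_1\cup T}$ on the open elements of $U$, and insert the result into $T$ if it is new.
> 3. Let $D$ be the set of open elements of $U$, and let $h=g_{X_1\cup T}$. Compute $Y\subseteq D$ by Lemma 4.
> 4. Let $G$ be the output of a separate run of Algorithm 1 on $(h,Y,1)$. Draw a fresh $p$-sample $X_2$ of $D$.
> 5. Return $S=X_1\cup T\cup G\cup X_2$ and $D$.

**Lemma 6.** *Algorithm 2 makes $O(\phi_L(\rho,R)\log^2n)$ calls. It satisfies $\operatorname{rk}(U\setminus D)\le R/2$ and $\mathbb E\,\nu(S)=O(L+\log n)$. For every fixed $O\in\mathcal I$,*
$$\mathbb E\,g_S(O\cap D)\le9\,\mathbb E\,g(S).$$

*Proof.* By the choice of $K$,
$$K\le R\sqrt{\rho/L},\qquad\frac{R^2}{pK}\le\frac{4\rho R}{L^2}+2R\sqrt{\rho/L}.$$
The algorithm makes $O((K+m)\log n)$ calls, which gives the first claim. By (F1), $\operatorname{rk}(U\setminus D)\le K/L\le R/2$. By (F2), $\nu(T)\le L$. The set $G$ is independent, and Lemma 5 covers both samples.

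For the last claim, let $\Delta=\mathbb E\,g(S)$ and $W=\sum_{e\in U}g_{X_1}(e)$. Telescoping in a fixed order of $U$ and using submodularity,
$$\Delta\ge\mathbb E\,g(X_1)=p\sum_{e\in U}\mathbb E\,g_{X_1\cap\{e':e'<e\}}(e)\ge p\,\mathbb EW.$$

Let $\sigma^2=\sum_{e\in D}h(e)^2$. During step 2, the marginals decrease and the set of open elements shrinks. So before every search, the open marginals have sum at most $W$ and sum of squares at least $\sigma^2$. Apply Lemma 3 conditionally at each search and add the expected gains. This yields
$$\Delta\ge\frac K\lambda\,\mathbb E[\sigma^2/W].$$
Note that $W=0$ implies $\sigma=0$. By the Cauchy–Schwarz inequality,
$$(\mathbb E\sigma)^2\le\mathbb EW\cdot\mathbb E[\sigma^2/W]\le\frac{\lambda\Delta^2}{pK}\le\frac{m\Delta^2}{R^2}.$$

Now $|O\cap D|\le R$, and $X_2$ is independent of $Y$ given $X_1$ and $T$. So Lemma 4 gives
$$\mathbb E\,g_S\big((O\cap D)\setminus Y\big)\le\mathbb E\sum_{e\in(O\cap D)\setminus Y}h_{X_2}(e)\le\frac{6R\,\mathbb E\sigma}{\sqrt m}\le6\Delta.$$
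Lemma 2 gives $g_S(O\cap Y)\le h_G(O\cap Y)\le3h(G)\le3g(S)$. Adding the two bounds proves the claim. ∎

### A.5 Proof of Theorem 2

*Layers.* We use the standard decomposition of a matroid by density. For $j\ge0$, let $\rho_j=2^jL$, and let $F_j$ maximize $|F|-\rho_j\operatorname{rk}(F)$. Submodular minimization finds $F_j$ in polynomial time, with no calls to the objectives.

Comparing $F_j$ with its subsets and using the packing theorem gives $\operatorname{rk}(F_j)\le r_{\rho_j}$. Comparing it with its supersets gives $|B|\le\rho_j\operatorname{rk}(B)$ for all $B\subseteq V\setminus F_j$, so $\nu(V\setminus F_j)\le\rho_j$. Moreover $F_j=\emptyset$ once $\rho_j>n$.

Put each element $e$ into the layer $V_j$, where $j$ is the least index with $e\notin F_j$. There are $O(\log n)$ nonempty layers, and
$$\nu(V_j)\le\rho_j\quad(j\ge0),\qquad\operatorname{rk}(V_j)\le r_{\rho_{j-1}}\quad(j\ge1).\tag{5}$$
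A nonempty layer with $j\ge1$ has $\rho_j\le2n$.

If $V_0=V$, return $V$ without any calls. Otherwise let $g=g^\gamma$ and start from $S=V_0$. As in the extended greedy scheme of Anari et al., we enlarge $S$ in $O(\log(k/\epsilon))$ rounds.

The bounds on calls and violation below hold for every $\gamma$. For the value analysis, assume $\gamma\le\mathrm{OPT}$ and let $O$ be optimal. Then $g(O)=\gamma$, and $g\le\gamma$ everywhere. Write $S^-$ and $S^+$ for the solution before and after a round.

*Deterministic rounds.* Run Algorithm 1 on $(g_S,V\setminus V_0,L)$ and add its output to $S$. By (5), $|V_j|\le\rho_jr_{\rho_{j-1}}\le2L\Psi_L$ for $j\ge1$. So a round makes $O(\Psi_L\log^2n)$ calls and adds fewer than $2L$ feasible sets. Lemma 2 gives
$$\gamma-g(S^+)\le3\big(g(S^+)-g(S^-)\big).$$
Thus each round multiplies the deficit $\gamma-g(S)$ by at most $3/4$.

After $O(\log(k/\epsilon))$ rounds the deficit is at most $\epsilon\gamma/k$. The deficit equals $\frac1k\sum_i\max\{0,\gamma-f_i(S)\}$, so $f_i(S)\ge(1-\epsilon)\gamma$ for every $i$.

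*Randomized rounds.* For each $j\ge1$, set $U=V_j$. While $U\ne\emptyset$, run Algorithm 2 on $(g_S,U,\rho_j,L)$, add its output to $S$, and replace $U$ by $U\setminus D$.

Each phase at least halves the rank of $U$, so a round has $O(\log^2n)$ phases. By (5), every phase has
$$\phi_L(\rho_j,R)\le2\phi_L(\rho_{j-1},r_{\rho_{j-1}})\le2\Phi_L.$$
A round therefore makes $O(\Phi_L\log^4n)$ calls. It adds $O((L+\log n)\log^2n)$ feasible sets in expectation.

The sets $D$ of one round partition $V\setminus V_0$. By submodularity, $\gamma-g(S^+)$ is at most the sum, over the phases, of the marginal value of $O\cap D$ just after that phase. Apply Lemma 6 to each phase, conditioned on the past. This gives
$$\mathbb E[\gamma-g(S^+)]\le9\,\mathbb E[g(S^+)-g(S^-)].$$
Thus each round multiplies the expected deficit by at most $9/10$. After $O(\log(k/\epsilon))$ rounds the expected deficit is at most $\epsilon\gamma/(6k)$.

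By Markov's inequality, the deficit is at most $\epsilon\gamma/k$ with probability at least $5/6$. Let $\ell$ be six times our bound on $\mathbb E\,\nu(S)$, rounded up. Then $\nu(S)\le\ell$ with probability at least $5/6$. Compute $\nu(S)$, and return $S$ if $\nu(S)\le\ell$ and $\emptyset$ otherwise. The algorithm succeeds with probability at least $2/3$. ∎

### A.6 Proof of Corollary 1

Every set $F$ satisfies $|F|\le(n/r)\operatorname{rk}(F)$. Hence $r_\rho=r$ for $\rho\le n/r$, and $r_\rho=0$ otherwise. For every $L\le n/r$ it follows that
$$\Phi_L=\frac n{Lr}+\frac n{L^2}+\sqrt{\frac{nr}L},\qquad\Psi_L=\frac nL.$$

Theorem 1 gives the lower bounds, since $C\ell\le n/r$. For the upper bounds, apply Theorem 2 with
$$L=\left\lfloor\frac{c'\ell}{\log^2n\,\log(k/\epsilon)}\right\rfloor$$
for a small constant $c'>0$. For large $C'$, the assumption on $\ell$ gives $L\ge\max\{2,\log n\}$. Both algorithms then use at most $\ell$ sets, and $\ell/L$ is polylogarithmic in $nk$. ∎
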